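# Adversarially Robust Generalization Bounds for Graph Neural Networks with Sharp Dependence on the Graph Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Lin proved a robust margin bound for graph convolutional networks (GCN) with complexity term $(B+\epsilon)^2l^2h\log(lh)\Phi/\gamma^2$. Here $l$ is the depth, $h$ the width, $\Phi$ the spectral complexity and $\gamma$ the margin. The node features have spectral norm at most $B$, and the attacker may move them by $\epsilon$ and rewire the graph arbitrarily. Under the same assumptions, and up to logarithms, we remove the factor $l^2$ and gain a factor of the number of nodes $n$. Precisely, $(B+\epsilon)^2l^2$ becomes $B^2\min\{1,r_1/n\}+\epsilon^2\min\{1,r_*/n\}$, where $r_1\le r_*$ are two effective ranks of the first layer. We also show that arbitrary rewiring makes the earlier bound vacuous below order $n^{11/7}$ samples, and we prove a relative-margin bound whose complexity is polylogarithmic in $n$. Lower bounds from locally decodable codes show that the exponents of $n$, $h$ and $\gamma$ are optimal and that $r_*$ cannot be replaced by $r_1$. A gain in $n$ also holds for message passing networks.

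**Keywords:** robust generalization, graph neural networks, PAC-Bayesian analysis, compression, lower bounds

## 1. Introduction

The prediction of a graph neural network can be changed by small modifications of its node features or edges (Zügner et al., 2018). A model that resists such attacks on its training graphs is useful only if it also resists them on new graphs. Robust generalization bounds quantify how many training graphs this takes.

Sun and Lin (2024, Theorem 4.2) proved such a bound for the GCN of Kipf and Welling (2017). They assume that the feature matrix has spectral norm at most $B$. The attacker may perturb it by $\epsilon$ in the same norm and may choose any adjacency matrix. With probability $1-\delta$ over $m$ samples, the robust risk $R_0$ and the empirical robust margin loss $\hat R_\gamma$ satisfy

$$
R_0\le \hat R_\gamma+O\left(\sqrt{\frac{(B+\epsilon)^2l^2h\log(lh)\,\Phi+\log(ml/\delta)}{\gamma^2m}}\right),
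\qquad
\Phi=\prod_{k=1}^l\|W_k\|^2\sum_{k=1}^l\frac{\|W_k\|_F^2}{\|W_k\|^2}. \tag{1}
$$

The number of nodes $n$ does not appear in (1), but it limits the margins that can be attained. We show that under this attack $\hat R_\gamma<1$ forces $B^2\Phi/\gamma^2\ge cn^{11/7}$. Thus (1) says nothing unless $m\ge cn^{11/7}l^2h$, whatever the data and the weights.

We prove the following results.

* **A smaller complexity term** (Theorem 4.1). Put $r_1=\|W_1\|_F^2/\|W_1\|^2$ and $r_*=\|W_1\|_*^2/\|W_1\|_F^2$. Then
$$
R_0\le \hat R_\gamma+\tilde O\left(\sqrt{\frac{\big(B^2\min\{1,r_1/n\}+\epsilon^2\min\{1,r_*/n\}\big)\,h\,\Phi}{\gamma^2m}}\right).
$$
The rate improves to $1/m$ when $\hat R_\gamma=0$.
* **A bound for very large graphs** (Theorem 4.3). If the margin is measured relative to the feature mass that the attacked graph carries to the readout, then arbitrary rewiring costs only logarithmic factors.
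* **Message passing networks** (Theorem 4.7). A similar gain in $n$ holds for MPGNN.
* **Lower bounds** (Theorems 4.8 and 4.9). Two-layer networks attain the GCN bounds up to an arbitrarily small power of $h$. The different ranks in the $B$ and $\epsilon$ terms are necessary.

The main difficulty is the first layer. A feature matrix with a small spectral norm can have long rows, so a perturbation of $W_1$ that is small in spectral norm can still have a large effect. We instead sample the first-layer neurons. The sample must remain accurate for every graph the attacker can build, even after seeing the sample. This is possible because diffusion matrices are nonnegative. Every aggregated clean feature lies in the cone generated by $n$ fixed vectors, and that cone has small metric entropy.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Features are row vectors. For a matrix $Y$, $|Y|$ is the column vector of its row norms, and inequalities between such vectors are entrywise. The all-one column is $\mathbf 1$, and $\sigma$ is the ReLU. Unspecified constants $C,c>0$ are absolute, and $\Lambda=\log(3hlmn)$.

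Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the results and the proofs of the GCN upper bounds. Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2. Related Work

**Generalization Bounds.** Spectrally normalized margin bounds are due to Bartlett et al. (2017) and Neyshabur et al. (2018). Bounds for graph networks were developed by Garg et al. (2020), Liao et al. (2021) and Ju et al. (2023). Maskey et al. (2022) obtain bounds that decrease with the graph size when the nodes are sampled from a random graph model. We assume no such model. Yi (2026) states a non-adversarial bound containing $\|P^{l-1}\mathbf 1\|^2/n$, where $P$ is the diffusion matrix. That quantity is related to the normalization in Theorem 4.3.

**Adversarial Generalization.** Xiao et al. (2023, 2024) give robust PAC-Bayesian and covering bounds for feedforward networks. For graphs, the closest works are Sun and Lin (2024) and Liang et al. (2026), which we discuss in Section 4.4.

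**Compression.** Truncating singular values to prove margin bounds goes back to Arora et al. (2018), and randomized descriptions of networks appear in Daniely and Granot (2019). Shamir (2026) proves a width-independent bound for feedforward networks without attacks. Two ingredients of our proof appear there: importance sampling of neurons with clipping, and a potential that charges each layer's error to the squared norm the layer loses. Lemma 4.4 is a deterministic, node-wise form of that potential argument. The additional step needed here is uniformity over all attacks (Lemma 4.5), for which we use chaining in the manner of Rudelson and Vershynin (2008).

**Codes.** Briët et al. (2017) connected locally decodable codes with the failure of uniform convergence. Our lower bounds use the classical line decoder for Reed–Muller codes (see Yekhanin, 2012). Theorem 4.9 also borrows the idea of a locally checked witness from proofs of proximity (Ben-Sasson et al., 2006).

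## 3. Preliminaries

### 3.1 Problem Setup

A sample is a pair $(G,y)$ with $y\in[K]$ and $G=(X,A)$. Here $X\in\mathbb R^{n\times h_0}$, and $A$ is the adjacency matrix of a simple undirected graph. The training set $S$ consists of $m$ independent samples from a distribution $\mathcal D$.

**GCN.** For $l\ge2$ and weights $W_k\in\mathbb R^{h_{k-1}\times h_k}$ with $h_l=K$, let

$$
H_0=X,\qquad H_k=\sigma(P_GH_{k-1}W_k)\quad(k<l),\qquad f_w(G)=\tfrac1n\mathbf 1^\top H_{l-1}W_l .
$$

Here $P_G=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. The matrix $P_G$ is symmetric and entrywise nonnegative, and $\|P_G\|\le1$. We may assume that no $W_k$ is zero, since otherwise the empirical loss is 1. Put

$$
\Pi=\prod_k\|W_k\|,\qquad r_k=\frac{\|W_k\|_F^2}{\|W_k\|^2},\qquad r=\sum_kr_k,\qquad \Phi=\Pi^2r,\qquad r_*=\frac{\|W_1\|_*^2}{\|W_1\|_F^2}.
$$

Then $1\le r_1\le r_*\le\operatorname{rank}W_1$.

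**MPGNN.** This model has the same readout, with $H_0=0$ and

$$
H_k=\phi_k\big(XU_k+\rho_k(P_G\,\psi_k(H_{k-1})W_k)\big).
$$

The activations act entrywise, and $P_G$ may be any diffusion matrix determined by $A$.

**Margin Loss.** The margin of $f\in\mathbb R^K$ is $M(f,y)=f_y-\max_{j\ne y}f_j$. It is 2-Lipschitz in $f$.

An *attack* assigns to each $G$ a nonempty compact set $\mathcal A(G)$ of graphs on the same nodes. This assignment does not depend on the weights or on $S$. It is an *$\epsilon$-attack* if $\|X'-X\|\le\epsilon$ for all $(X',A')\in\mathcal A(G)$. The *full $\epsilon$-attack* allows every such $X'$ together with every $A'$. Define

$$
R_\gamma(w)=\Pr_{(G,y)\sim\mathcal D}\Big\{\min_{G'\in\mathcal A(G)}M(f_w(G'),y)\le\gamma\Big\},
$$

and let $\hat R_\gamma(w)$ be the frequency of the same event in $S$. The standard setting is $\mathcal A(G)=\{G\}$. All losses are assumed measurable.

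We repeatedly use the following inequalities, valid for entrywise nonnegative $P$:

$$
|PY|\le P|Y|,\qquad |YW|\le\|W\|\,|Y|,\qquad |\sigma(Y)-\sigma(Y')|\le|Y-Y'|. \tag{2}
$$

### 3.2 Background of PAC-Bayesian Analysis

We place the prior on binary strings that describe a model. For $\delta\in(0,1)$, write

$$
\mathcal B(t,N)=t+\sqrt{\frac{2tN_\delta}{m}}+\frac{3N_\delta}{m},\qquad N_\delta=2N+1+\log\frac1\delta .
$$

For $t\in[0,1]$ we have $\min\{1,\mathcal B(t,N)\}\le t+5\sqrt{N_\delta/m}$. The following variant of the Occam bound is proved in Appendix A.2.

**Lemma 3.1.** *Fix $\{0,1\}$-valued losses $\ell_c$ indexed by binary strings $c$. With probability at least $1-\delta$ over $S$, the following holds for all $N$ and all $\{0,1\}$-valued losses $\ell^-,\ell^+$.*

*Suppose there is a distribution $Q$ on strings such that, for any $2m$ samples, with probability at least $1/2$ a string $c\sim Q$ has length at most $N$ and satisfies $\ell^-\le\ell_c\le\ell^+$ on all of them. Then*

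$$
\mathbb E_{\mathcal D}\,\ell^-\le\mathcal B(\hat{\mathbb E}_S\,\ell^+,N).
$$

### 3.3 Assumptions

The assumptions are those of Sun and Lin (2024).

**Assumption 3.2.** Every clean graph satisfies $\|X\|\le B$.

**Assumption 3.3.** We have $h_k\le h$ for $0\le k\le l$.

**Assumption 3.4.** For MPGNN, $\|U_k\|\le M_1$ and $\|W_k\|\le M_2$. The fixed activations $\phi_k,\rho_k,\psi_k$ are $L$-Lipschitz and vanish at zero.

## 4. Robust Generalization Bounds

### 4.1 Generalization Bounds for GCN

Define the effective radius

$$
\beta_w=B\sqrt{\min\{1,r_1/n\}}+\epsilon\sqrt{\min\{1,r_*/n\}}\ \le\ B+\epsilon .
$$

**Theorem 4.1 (Robust Generalization Bound for GCN).** *Let Assumptions 3.2 and 3.3 hold, and fix an $\epsilon$-attack with $\epsilon\ge0$. With probability at least $1-\delta$, for all $w$ and all $\gamma>0$,*

$$
R_0(w)\le\mathcal B\left(\hat R_\gamma(w),\ C\,\frac{\beta_w^2\,h\,\Phi}{\gamma^2}\,\Lambda^5\right).
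$$

Under the full attack, a fixed margin meets a further obstacle: the attacker can shrink the whole output by making the degrees uneven. The next statement is proved in Appendix A.1.

**Proposition 4.2.** *Under the full $\epsilon$-attack, for every GCN and every $(G,y)$ with feature rows $x_a$,*

$$
\min_{G'\in\mathcal A(G)}M(f_w(G'),y)\le Cn^{-2/7}\,\frac{\Pi}{\|W_1\|}\cdot\frac1n\sum_{a=1}^n\|x_aW_1\|.
$$

*In particular, under Assumption 3.2, $\hat R_\gamma(w)<1$ implies $B^2\Phi/\gamma^2\ge cn^{11/7}$.*

Shrinking the output does not change the predicted label. We therefore also measure the margin against a scale that shrinks with it:

$$
s_w(G,G')=\frac{\Pi}{n}\,\mathbf 1^\top P_{G'}^{\,l-1}\left(\frac{|XW_1|}{\|W_1\|}+\frac{|X|}{\sqrt h}+|X'-X|\right).
$$

Let $\hat R^{\rm rel}_\theta(w)$ be the fraction of $(G,y)\in S$ for which some $G'\in\mathcal A(G)$ has $M(f_w(G'),y)\le\theta\,s_w(G,G')$.

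**Theorem 4.3 (Relative-Margin Bound for GCN).** *Let Assumption 3.3 hold, and fix any attack. With probability at least $1-\delta$, for all $w$ and all $\theta\in(0,1]$,*

$$
R_0(w)\le\mathcal B\left(\hat R^{\rm rel}_\theta(w),\ C\,\frac{h\,r}{\theta^2}\,\Lambda^5\right).
$$

*The same holds if $P_G$ is any entrywise nonnegative matrix determined by $A$.*

The relative margin need not decay with $n$. Suppose that all rows of $X$ lie within distance $\rho$ of a vector $x$, and that the network has margin $\gamma_0>2\Pi(\rho+\epsilon)$ on the one-node graph with feature $x$. By homogeneity and (2), every $G'$ in the full attack satisfies

$$
\frac{M(f_w(G'),y)}{s_w(G,G')}\ge\frac{\gamma_0/\Pi-2\rho-2\epsilon}{2\|x\|+2\rho+\epsilon}.
$$

For such data Theorem 4.3 needs a number of samples polylogarithmic in $n$, whereas (1) needs at least order $n^{11/7}$.

Both theorems follow from one compression scheme. Its first step treats the layers $3,\dots,l$. Fix an entrywise nonnegative $P$. For $Y\in\mathbb R^{n\times h_2}$, define

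$$
Y_2=Y,\qquad Y_k=\sigma(PY_{k-1})W_k\quad(3\le k\le l),\qquad g_W(Y)=\tfrac1n\mathbf 1^\top Y_l .
$$

With $P=P_{G'}$ we have $f_w(G')=g_W(\sigma(PX'W_1)W_2)$.

**Lemma 4.4.** *Let $\|W_k\|\le1$ and $0<\theta\le1/2$. Obtain $\tilde W_k$ from $W_k$ by deleting the singular values that are at most $\theta$. Then, for all $Y$,*

$$
\|g_W(Y)-g_{\tilde W}(Y)\|\le\frac{2\theta}{n}\,\mathbf 1^\top P^{l-2}|Y|.
$$

*Proof.* Put $E=W_k-\tilde W_k$. The row spaces of $E$ and $\tilde W_k$ are orthogonal, so for row vectors $a,\tilde a$,

$$
\|aW_k-\tilde a\tilde W_k\|^2=\|(a-\tilde a)\tilde W_k\|^2+\|aE\|^2\le\|a-\tilde a\|^2+\|aE\|^2 .
$$

Expanding $a$ in left singular vectors gives $\|aE\|^2+4\theta^2\|aW_k\|^2\le4\theta^2\|a\|^2$, because $(1+4\theta^2)\theta^2\le4\theta^2$. Hence

$$
\|aW_k-\tilde a\tilde W_k\|^2+4\theta^2\|aW_k\|^2\le\|a-\tilde a\|^2+4\theta^2\|a\|^2 .
$$

Let $\tilde Y_k$ be the sequence computed with $\tilde W$, and let $Z_k=[\,Y_k-\tilde Y_k,\ 2\theta Y_k\,]$. Apply the last inequality to corresponding rows of $\sigma(PY_{k-1})$ and $\sigma(P\tilde Y_{k-1})$. Together with (2), it gives $|Z_k|\le|PZ_{k-1}|\le P|Z_{k-1}|$. Since $|Z_2|=2\theta|Y|$, the claim follows. ∎

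The second step samples the neurons of the first layer. In the next lemma, $\lambda$ will represent a row of the attacked diffusion matrix and $d$ an aggregated feature perturbation.

**Lemma 4.5.** *Let $V\in\mathbb R^{h_0\times h_1}$ have columns $v_j$ and $W\in\mathbb R^{h_1\times h_2}$ have rows $u_j$, with $\|V\|,\|W\|\le1$. Let $\eta\in(0,1]$, and let $p_j\in(0,1]$ satisfy*

$$
p_j\ge\min\{1,(\|u_j\|^2+\|v_j\|^2)/\eta^2\}.
$$

*Let $\zeta_j\sim\mathrm{Bernoulli}(p_j)$ be independent, and put $D=\operatorname{diag}(\zeta_j/p_j)$. Fix $z_1,\dots,z_N$ in the unit ball of $\mathbb R^{h_1}$. Obtain $\bar z_a$ from $z_a$ by clipping each coordinate $j$ to $[-\sqrt{p_j},\sqrt{p_j}]$. With probability at least $7/8$, for all $\lambda\in\mathbb R_+^N$ and $d\in\mathbb R^{h_0}$,*

$$
\Big\|\sigma\Big(\sum_a\lambda_a\bar z_a+dV\Big)DW-\sigma\Big(\sum_a\lambda_az_a+dV\Big)W\Big\|\le C\eta\log^2(N+2h)\,\big(\|\lambda\|_1+\|d\|\big).
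$$

*Proof.* Coordinates with $p_j=1$ are neither clipped nor dropped, so they contribute no error. Below, $j$ ranges over the other coordinates. For these, $\|u_j\|,\|v_j\|\le\eta\sqrt{p_j}$.

**Clipping.** Since $|z_{aj}-\bar z_{aj}|\le z_{aj}^2/\sqrt{p_j}$, replacing each $z_a$ by $\bar z_a$ in the second term changes it by at most

$$
\sum_a\lambda_a\sum_j\frac{z_{aj}^2\|u_j\|}{\sqrt{p_j}}\le\eta\|\lambda\|_1 .
$$

**Symmetrization.** Put $\hat u_j=u_j/\sqrt{p_j}$, $\hat v_j=v_j/\sqrt{p_j}$ and $\hat z_{aj}=\bar z_{aj}/\sqrt{p_j}$. Then $\|\hat u_j\|,\|\hat v_j\|\le\eta$ and $|\hat z_{aj}|\le1$. Let $\mathcal K=\operatorname{conv}\{0,\hat z_1,\dots,\hat z_N\}$. By homogeneity, it remains to bound

$$
\Xi=\sup_{z\in\mathcal K,\ \|d\|\le1,\ \|y\|\le1}\ \sum_j(\zeta_j-p_j)\,\varphi_j(z,d,y),\qquad \varphi_j(z,d,y)=\sigma(z_j+d\hat v_j)\langle\hat u_j,y\rangle .
$$

Let $J=\{j:\zeta_j=1\}$, and let $g_j$ be independent standard Gaussians. Symmetrization gives $\mathbb E\,\Xi\le\sqrt{2\pi}\,\mathbb E\sup\sum_{j\in J}g_j\varphi_j$.

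**Norms on the Sample.** Let $\alpha^2$ be the spectral norm of the block diagonal matrix

$$
\sum_j\zeta_j\Big(\hat u_j^\top\hat u_j\ \oplus\ \hat v_j\hat v_j^\top\ \oplus\ \operatorname{diag}_{a\le N}(\hat z_{aj}^2)\Big).
$$

The summands are independent and positive semidefinite, with norm at most 1. Their expected sum has norm at most 1. For such sums, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) bounds the expected norm by $e-1$ plus the logarithm of the dimension. Thus $\mathbb E\alpha^2\le2+\log(N+2h)$.

**Chaining.** Condition on $J$, and write $\|\cdot\|_J$ for the Euclidean norm on these coordinates. The vectors $z$, $(d\hat v_j)_j$ and $(\langle\hat u_j,y\rangle)_j$ all have $\|\cdot\|_J$-norm at most $\alpha$. Hence $\|\varphi\|_J\le2\alpha\eta$. Changing one argument at a time gives

$$
\|\varphi(z,d,y)-\varphi(z',d',y')\|_J\le\eta\|z-z'\|_J+\alpha\max_j|(d-d')\hat v_j|+2\alpha\max_j|\langle\hat u_j,y-y'\rangle| .
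$$

We use two standard covering estimates.

* By Maurey's lemma (Pisier, 1981), the convex hull of $N+1$ points of Euclidean norm at most $\alpha$ has a $t$-cover of log-size at most $\lceil\alpha^2/t^2\rceil\log(N+1)$.
* By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), the Euclidean unit ball has a $t$-cover in a seminorm $\|\cdot\|_\circ$ of log-size at most $C(\mathbb E\|g\|_\circ/t)^2$, where $g$ is standard Gaussian. For the two maxima above, $\mathbb E\|g\|_\circ\le\eta\sqrt{2\log(2h)}$.

Consequently, for $t\le2\alpha\eta$, the vectors $\varphi$ have a $t$-cover in $\|\cdot\|_J$ of log-size at most $C(\alpha\eta/t)^2\log(N+2h)$. Dudley's entropy bound, stopped at $t_0=\alpha\eta/\sqrt h$, yields

$$
\mathbb E_g\sup\sum_{j\in J}g_j\varphi_j\le Ct_0\sqrt h+C\alpha\eta\sqrt{\log(N+2h)}\int_{t_0}^{2\alpha\eta}\frac{dt}{t}\le C\alpha\eta\log^{3/2}(N+2h).
$$

Averaging over $J$ gives $\mathbb E\,\Xi\le C\eta\log^2(N+2h)$. Markov's inequality completes the proof. ∎

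We now combine the two steps. The compressed predictor takes both the clean graph and the attacked graph as input. This is allowed, since it is used only to define a loss $\ell_c$ on clean samples.

**Lemma 4.6.** *There is a fixed rule that decodes each string $c$ into a function $\hat f_c(G,G')$ and a function $\nu_c$ on $\mathbb R^{h_0}$, with the following property.*

*Let $\|W_k\|=1$ for all $k$, and let $\theta\in(0,1]$. Let $W_1=TV$, where $T$ is square, $\|V\|\le1$ and $\|V\|_F^2\le2r_1$. Put $\nu(x)=\|xW_1\|+\|x\|/\sqrt h$. There is a random string $c$ such that, for any $2m$ clean graphs, the following hold together with probability at least $1/2$:*

1. *The length of $c$ is at most $Chr\theta^{-2}\Lambda^4(\Lambda+\log(1/\theta))$.*
2. *Every feature row $x$ of these graphs satisfies $\nu(x)\le\nu_c(x)\le5\nu(x)$.*
3. *For each of these graphs $G=(X,A)$ and every $G'=(X+\Delta,A')$,*
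$$
\|f_w(G')-\hat f_c(G,G')\|\le\frac\theta n\,\mathbf 1^\top P_{G'}^{\,l-1}\mu,\qquad \mu=|XW_1|+|\Delta T|+\frac{|X|+|\Delta|}{\sqrt h}.
$$

*Proof.* It suffices to take $\theta\le1/2$ and to prove item 3 with $C\theta$ in place of $\theta$. Put $\eta=\theta/\Lambda^2$ and $\varsigma=\theta/(lh^3)$. The string has three parts.

**Sketch.** Let $\Gamma$ be an $h_1\times k_0$ matrix with independent uniform entries $\pm k_0^{-1/2}$, where $k_0=\lceil C\Lambda\rceil$. By the Johnson–Lindenstrauss lemma (Achlioptas, 2003), with probability at least $7/8$ all $2mn$ feature rows satisfy

$$
\tfrac12\|xW_1\|\le\|xW_1\Gamma\|\le2\|xW_1\|.
$$

Store a rounded matrix $\hat\Gamma$ with $\|\hat\Gamma-W_1\Gamma\|\le h^{-1/2}$, and set $\nu_c(x)=2\|x\hat\Gamma\|+3\|x\|/\sqrt h$. This gives item 2.

**Sampled Neurons.** Use the notation of Lemma 4.5 with $W=W_2$. Take $p_j$ to be the smallest admissible positive multiple of $1/h$, and draw $\zeta$ independently of $\Gamma$. We have $\sum_jp_j\le1+2r/\eta^2$. So, with probability at least $7/8$, at most $24r/\eta^2$ neurons are selected.

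For each selected $j$, store $p_j$, column $w_j$ of $W_1$ and row $u_j$ of $W_2$. Round both vectors toward zero with Euclidean error at most $\varsigma$, and call the results $w_j',u_j'$.

**Later Layers.** For $k\ge3$, the matrix $\tilde W_k$ of Lemma 4.4 has rank at most $r_k/\theta^2$. Store two rounded low-rank factors of it. The decoder multiplies them and, if necessary, scales the product down to norm 1. With sufficient precision this gives $\hat W_k$ with $\|\hat W_k\|\le1$ and $\|\hat W_k-\tilde W_k\|\le\varsigma$.

In total we store $O(hr\Lambda^4/\theta^2)$ numbers, each with $O(\Lambda+\log(1/\theta))$ bits. This gives item 1.

**Decoding and Error.** Write $P=P_{G'}$. Let $\operatorname{clip}_j$ clip entry $a$ of a column at level $\sqrt{p_j}\,\nu_c(x_a)$. The decoder outputs $\hat f_c(G,G')=g_{\hat W}(\hat Y)$, where

$$
\hat Y=\sum_{j:\,\zeta_j=1}p_j^{-1}\,\sigma\Big(P\big(\operatorname{clip}_j(Xw_j')+\Delta w_j'\big)\Big)u_j' .
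$$

Let $Y=\sigma(P(X+\Delta)W_1)W_2$. By (2), $|Y|\le P\mu$.

Condition on a sketch for which item 2 holds. Apply Lemma 4.5 to the $2mn$ vectors $z_a=x_aW_1/\nu_c(x_a)$, with $z_a=0$ if $x_a=0$. For node $i$ of $G'$, take $d=(P\Delta T)_i$. Take $\lambda_a=P_{ia}\nu_c(x_a)$ on the nodes of $G$ and $\lambda_a=0$ elsewhere. The two terms in Lemma 4.5 are then row $i$ of $\hat Y$ before rounding and row $i$ of $Y$. Moreover, $\|\lambda\|_1+\|d\|\le5(P\mu)_i$.

There are at most $h$ summands in $\hat Y$, and $p_j^{-1}\le h$. Rounding therefore changes its rows by at most $2h^2\varsigma P(|X|+|\Delta|)\le2\theta P\mu$. Hence, with conditional probability at least $7/8$, we have $|Y-\hat Y|\le C\theta P\mu$ for all the given $G$ and all $G'$.

Finally, pass from $g_W(Y)$ to $g_{\tilde W}(Y)$, then to $g_{\hat W}(Y)$ one layer at a time, and then to $g_{\hat W}(\hat Y)$. Lemma 4.4 and (2) bound the total change by

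$$
\frac1n\mathbf 1^\top P^{l-2}\Big((2\theta+l\varsigma)|Y|+|Y-\hat Y|\Big)\le\frac{C\theta}{n}\,\mathbf 1^\top P^{l-1}\mu .
$$

The three failure probabilities sum to at most $3/8$. ∎

*Proof of Theorem 4.1.* By homogeneity we may assume $\|W_k\|=1$ for all $k$, after replacing $\gamma$ by $\gamma/\Pi$. Let $W_1=\sum_js_ja_jb_j^\top$ be a singular value decomposition with $s_j>0$. Set

$$
t_j^2=\min\{1,\ s_j\|W_1\|_*/r_1\},\qquad T=\sum_jt_ja_ja_j^\top,\qquad V=\sum_j\frac{s_j}{t_j}a_jb_j^\top .
$$

Since $s_j\le1\le\|W_1\|_*/r_1$, we have $s_j\le t_j\le1$. Therefore $\|T\|,\|V\|\le1$, and

$$
\|T\|_F^2\le r_*,\qquad \|V\|_F^2\le\sum_j\Big(s_j^2+\frac{s_jr_1}{\|W_1\|_*}\Big)=2r_1 .
$$

For any attacked graph,

$$
\|XW_1\|_F\le B\sqrt{\min\{n,r_1\}},\qquad \|\Delta T\|_F\le\epsilon\sqrt{\min\{n,r_*\}},\qquad \frac{\|X\|_F+\|\Delta\|_F}{\sqrt h}\le B+\epsilon .
$$

As $\|P_{G'}\|\le1$, it follows that $\|f_w(G')\|\le\beta_w$ and $\frac1n\mathbf 1^\top P_{G'}^{\,l-1}\mu\le\|\mu\|/\sqrt n\le2\beta_w$.

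If $\gamma\ge2\beta_w$, then $\hat R_\gamma(w)=1$. If $\gamma<\beta_w/\sqrt m$, then the claimed bound exceeds 1. In the remaining case, choose an integer $i$ with $t=(B+\epsilon)2^{-i}\in(\gamma/4,\gamma/2]$. Since $(B+\epsilon)/\sqrt n\le\beta_w\le B+\epsilon$, we have $0\le i\le C\Lambda$.

Apply Lemma 4.6 with $\theta=t/(4\beta_w)$, and append $i$ to the string. Define

$$
\ell_c(G,y)=\mathbb 1\{\exists\,G'\in\mathcal A(G):\ M(\hat f_c(G,G'),y)\le t\}.
$$

On the event of Lemma 4.6, the margins of $f_w$ and $\hat f_c$ differ by at most $t$ for every attack on the given graphs. Thus $\ell_c$ lies between the robust losses of $f_w$ at margins $0$ and $\gamma$. The string has length at most $Chr\beta_w^2\Lambda^5/\gamma^2$. Lemma 3.1 gives the result. ∎

*Proof of Theorem 4.3.* Normalize the weights as before. We may assume that $\theta$ is a power of two and that $\theta\ge1/(2\sqrt m)$. Apply Lemma 4.6 with $T=I$, $V=W_1$ and accuracy $\theta/24$, and append $\theta$ to the string. Put

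$$
\hat s_c(G,G')=\tfrac1n\mathbf 1^\top P_{G'}^{\,l-1}\big((\nu_c(x_a))_a+|\Delta|\big).
$$

On the event of that lemma, $s_w\le\hat s_c\le5s_w$, and the margins of $f_w$ and $\hat f_c$ differ by at most $\theta s_w/6$. Hence, for every $G'$,

$$
M(f_w,y)\le0\ \Longrightarrow\ M(\hat f_c,y)\le\theta\hat s_c/6\ \Longrightarrow\ M(f_w,y)\le\theta s_w .
$$

Let $\ell_c$ indicate that the middle inequality holds for some $G'\in\mathcal A(G)$, and apply Lemma 3.1. Nonnegativity is the only property of $P_{G'}$ that was used. ∎

### 4.2 Generalization Bounds for MPGNN

Let $\tau=L^3M_2\sup\|P_{G'}\|$, where the supremum is over all attacked graphs. Put

$$
\xi=LM_1M_2\sum_{j=0}^{l-2}\tau^j,\qquad \bar r=\sum_k\frac{\|U_k\|_F^2}{M_1^2}+\sum_k\frac{\|W_k\|_F^2}{M_2^2},\qquad \bar r_*=\max_k\frac{\|U_k\|_*^2}{\|U_k\|_F^2},
$$

with the convention $0/0=1$.

**Theorem 4.7 (Robust Generalization Bound for MPGNN).** *Let Assumptions 3.2–3.4 hold, and fix an $\epsilon$-attack. With probability at least $1-\delta$, for all $w$ and all $\gamma>0$,*

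$$
R_0(w)\le\mathcal B\left(\hat R_\gamma(w),\ C\Lambda\Big(l+\min\Big\{1,\frac{\bar r_*}{n}\Big\}\frac{(B+\epsilon)^2\,l^2h\,\xi^2\bar r}{\gamma^2}\Big)\right).
$$

The proof uses truncation alone and is given in Appendix A.3.

### 4.3 Lower Bounds

Fix a distribution, an attack and an empirical loss $\hat R$. We say that a finite family $\mathcal W$ of networks *has capacity at least $N$* if, for every $m$,

$$
\mathbb E_S\max_{w\in\mathcal W}\big(R_0(w)-\hat R(w)\big)\ge\tfrac18\min\{1,\sqrt{N/m}\}.
$$

In the next two theorems, $\mathcal W$ consists of GCNs with $l=K=2$ and $r\le3$. Assumptions 3.2 and 3.3 hold, the clean graphs have no edges, and $h^{1-\alpha}\le n\le h$. The proofs are in Appendix A.4.

**Theorem 4.8.** *Let $\alpha\in(0,1)$, let $h$ be sufficiently large in terms of $\alpha$, and let $\kappa\in[1,h]$. There are $n,B,\epsilon,\gamma,\theta>0$, a distribution, and a family $\mathcal W$ with*

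$$
\max_{w\in\mathcal W}\beta_w^2\Phi/\gamma^2\le h^\alpha\kappa,\qquad \theta^{-2}\le h^\alpha\kappa,
$$

*whose capacity is at least $h^{1-\alpha}\kappa$ in each of the following cases:*

* *(a) $\hat R=\hat R_\gamma$, under any $\epsilon$-attack that allows the clean graph and produces only regular graphs. This includes the standard setting.*
* *(b) $\hat R=\hat R_\gamma$, under the full $\epsilon$-attack, when $\kappa=h$.*
* *(c) $\hat R=\hat R_\theta^{\rm rel}$, under the full $\epsilon$-attack.*

Cases (a) and (c) show that the dependence on the width and the margin in Theorems 4.1 and 4.3 is optimal up to $h^{2\alpha}$ and logarithms. Case (b) shows that, under the full attack, neither exponent in the factor $h/n$ can be improved while keeping the other.

**Theorem 4.9.** *Let $\alpha\in(0,1)$, and let $h$ be sufficiently large in terms of $\alpha$. There are $n$, $B\ge\epsilon=\sqrt n$, a distribution, and a family $\mathcal W$ with $\max_{w\in\mathcal W}B^2\Phi\le h^\alpha n$ such that the following holds. Under the attack that keeps the edges and allows all $\|X'-X\|\le\epsilon$, the capacity for $\hat R_{1/4}$ is at least $h^{2-\alpha}$.*

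For this family, Theorem 4.1 gives complexity $\tilde O(h^{2+\alpha})$ with the attack and $\tilde O(h^{1+\alpha})$ without it. Hence $r_*$ cannot be replaced by $r_1$. It also follows that a feature attack with $\epsilon\le B$ can raise the sample size needed for uniform convergence by nearly a factor $h$.

### 4.4 Comparison

Up to logarithms, the complexity term of Theorem 4.1 is smaller than that of (1) by a factor of at least $l^2\max\{1,n/r_*\}$. The factor is $l^2\max\{1,n/r_1\}$ when $\epsilon\le B\sqrt{r_1/r_*}$, which covers the standard setting and pure edge attacks. For small $l$ and $n$ the logarithms may outweigh the gain. A union bound allows one to use the smaller of the two bounds.

The perturbation lemma of Sun and Lin already contains $\|X\|_F/\sqrt n$, so their proof can supply a factor $\min\{1,h/n\}$. For $n\ge h$, however, the resulting complexity is at least of order $l^2h^2$ whenever $\hat R_\gamma<1$, which is no better than counting parameters. Theorem 4.1 replaces this second factor $h$ by an effective rank.

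For MPGNN, with the same value of $\tau$, their complexity term is at least of order $(B+\epsilon)^2l^2h\,\xi^2\bar r/\gamma^2$. Theorem 4.7 multiplies this by $\min\{1,\bar r_*/n\}$. It also has no negative power of the smallest layer norm.

Liang et al. (2026) state robust bounds with the number of classes $K$ in place of $h$, where $B$ and $\epsilon$ bound row norms. Their derivation identifies the change in the output with its first-order expansion in the weights. Replacing $h$ by $K$ in (1) is not possible for all $\epsilon$-attacks as defined here: in Theorem 4.9 it would give complexity $\tilde O(h^{1+\alpha})$, while the capacity is $h^{2-\alpha}$. Separately, Proposition 4.2 shows that under the full attack even the row-norm quantity $\max_a\|x_a\|^2\Phi/\gamma^2$ is at least $cn^{4/7}$ on any graph that attains margin $\gamma$. Theorem 4.3 has no such polynomial dependence on $n$.

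## 5. Discussion

We have shown that the robust complexity of a GCN with mean readout decreases with the number of nodes, and that depth enters through $\Phi$ and logarithms only. With a relative margin, arbitrary rewiring adds only logarithmic factors to the complexity term. Feature attacks measured in spectral norm can be more expensive.

The lower bounds concern uniform convergence for two-layer networks. They do not exclude better guarantees for a particular learning algorithm, and they do not establish the optimal dependence on $\sum_kr_k$. We do not claim that the power $\Lambda^5$ is optimal. Two further questions remain open. Can the factor $l^2$ be removed for MPGNN? Can relative margins give similar bounds for node classification?

## Appendix A. Proofs

### A.1 Basic Results

*Proof of Proposition 4.2.* Keep the features, and attack with a fixed graph whose nodes are relabeled uniformly at random. Let $P$ be its diffusion matrix. By (2), the expected margin is at most

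$$
\frac{2\Pi}{\|W_1\|}\cdot\frac{\mathbf 1^\top P^{l-1}\mathbf 1}{n}\cdot\frac1n\sum_a\|x_aW_1\|.
$$

It suffices to find a graph with $\mathbf 1^\top P^{l-1}\mathbf 1\le Cn^{5/7}$.

For $l=2$, take the complete bipartite graph with sides $k=\lceil n^{1/3}\rceil$ and $n-k$. Then $\mathbf 1^\top P\mathbf 1\le k+n/k+2\sqrt{kn}\le6n^{2/3}$.

For $l\ge3$, form a clique on $k_1=\lceil n^{5/7}\rceil$ hubs. Join every other node to $k_2=\lceil n^{1/7}\rceil$ hubs, assigned cyclically. Each hub then has at most $\lceil nk_2/k_1\rceil\le3n^{3/7}$ neighbors outside the clique. The row sum of $P$ is at most $1+3n^{3/7}/\sqrt{k_1k_2}\le4$ at a hub. At any other node it is at most $1/k_2+\sqrt{k_2/k_1}\le3n^{-1/7}$. Since $P$ is symmetric with $\|P\|\le1$,

$$
\mathbf 1^\top P^{l-1}\mathbf 1\le\|P\mathbf 1\|^2\le41n^{5/7}.
$$

The last assertion follows from $\frac1n\sum_a\|x_aW_1\|\le B\|W_1\|_F/\sqrt n$ and $\Phi\ge\Pi^2r_1$. ∎

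### A.2 Results of PAC-Bayesian Analysis

*Proof of Lemma 3.1.* Give each string of length $k$ prior mass $2^{-2k-1}$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, for all $N$ and all $c$ of length at most $N$,

$$
\mathbb E_{\mathcal D}\ell_c\le\hat{\mathbb E}_S\ell_c+\sqrt{2\,\mathbb E_{\mathcal D}\ell_c\cdot N_\delta/m}.
$$

Solving this inequality gives

$$
\mathbb E_{\mathcal D}\ell_c\le\hat{\mathbb E}_S\ell_c+\sqrt{2\,\hat{\mathbb E}_S\ell_c\cdot N_\delta/m}+2N_\delta/m .
$$

Fix such an $S$, and put $e(c)=\Pr_{\mathcal D}\{\ell^->\ell_c\}$. Apply the hypothesis to $S$ together with $m$ fresh samples, and average over the fresh samples. This gives

$$
\mathbb E_{c\sim Q}\Big[\mathbb 1\{\operatorname{length}(c)\le N,\ \ell_c\le\ell^+\text{ on }S\}\,(1-e(c))^m\Big]\ge\tfrac12 .
$$

So some $c$ of length at most $N$ has $\hat{\mathbb E}_S\ell_c\le\hat{\mathbb E}_S\ell^+$ and $e(c)\le1/m$. The claim follows from $\mathbb E_{\mathcal D}\ell^-\le\mathbb E_{\mathcal D}\ell_c+e(c)$. ∎

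### A.3 Results of MPGNN

*Proof of Theorem 4.7.* Put $\beta=(B+\epsilon)\sqrt{\min\{1,\bar r_*/n\}}$. Since $\|U_k\|_F^2\le\bar r_*M_1^2$, every attacked feature matrix satisfies $\|X'U_k\|_F\le\sqrt n\,\beta M_1$.

For $\theta\in(0,1]$, truncate $U_k$ to rank at most $j=\lfloor\|U_k\|_F^2/(\theta M_1)^2\rfloor$. The remainder $E$ satisfies

$$
\|E\|\le\frac{\|U_k\|_F}{\sqrt{j+1}}\le\theta M_1,\qquad \|E\|_F^2\le\frac{\|U_k\|_*^2}{j+1}\le\theta^2M_1^2\bar r_* .
$$

Delete the singular values of $W_k$ that are at most $\theta M_2$. Round the factors as in Lemma 4.6, with spectral errors at most $\theta M_1/\sqrt h$ and $\theta M_2$. With $C(l+h\bar r/\theta^2)\log(2h/\theta)$ bits, we obtain matrices that obey Assumption 3.4 and

$$
\|X'(U_k-\hat U_k)\|_F\le2\theta\sqrt n\,\beta M_1,\qquad \|W_k-\hat W_k\|\le2\theta M_2 .
$$

Let $a_k=\sqrt n\,\beta LM_1\sum_{j<k}\tau^j$, so that $a_k=a_1+\tau a_{k-1}$. By induction, $\|H_k\|_F\le a_k$, and thus $\|f_w(G')\|\le\beta\xi$. The errors $e_k=\|H_k-\hat H_k\|_F$ satisfy

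$$
e_k\le2\theta a_1+2\theta\tau a_{k-1}+\tau e_{k-1}=2\theta a_k+\tau e_{k-1}.
$$

Hence $e_k\le2k\theta a_k$. The outputs differ by at most $M_2(e_{l-1}+2\theta a_{l-1})/\sqrt n\le2l\theta\beta\xi$, for every attacked graph.

As in Theorem 4.1, we may assume $\beta\xi/\sqrt m\le\gamma<2\beta\xi$ when $h\bar r\ge1$. If $h\bar r<1$, then $\|W_l\|\le M_2\sqrt{\bar r}$, so the margins are at most $2\beta\xi\sqrt{\bar r}$, and the nontrivial range of $\gamma$ may lie lower. To treat both cases at once, let $\omega$ be the power of two with $\min\{1,\sqrt{\bar r}\}\le\omega<2\min\{1,\sqrt{\bar r}\}$. The bound is trivial unless

$$
\frac{\omega\beta\xi}{2\sqrt m}\le\gamma<2\omega\beta\xi .
$$

Choose $t=(B+\epsilon)\xi\,\omega2^{-i}\in(\gamma/4,\gamma/2]$ and $\theta=t/(4l\beta\xi)$. All $\|U_k\|/M_1$ and $\|W_k\|/M_2$ are at most $\omega$. Storing the matrices in units of $\omega$ therefore takes $O(\log(2h\omega/\theta))=O(\Lambda)$ bits per number, and $i=O(\Lambda)$.

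It remains to store $\omega$, which takes $O(1+\log\log(4/\omega))$ bits. **In Theorem 4.7 we therefore read $\Lambda$ as $\log(3hlmn)+\log\log(3+1/\bar r)$.** The added term is bounded whenever one of the norm bounds $M_1,M_2$ is attained up to a constant factor. Define $\ell_c$ with threshold $t$ as in the proof of Theorem 4.1, and apply Lemma 3.1. ∎

### A.4 Lower Bounds

Fix an integer $v\ge3$. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of 4 that is large in terms of $v$. The nodes are the points of $\mathbb F^v$, so $n=q^v$. We write $\operatorname{poly}(q)$ for a quantity bounded by $q^C$, with $C$ independent of $v$.

All dimensions below are at most $nq^{C_0}$ for an absolute constant $C_0\ge2$. Given $h$, take the largest $q$ with $q^{v+C_0}\le h$. Then $n\le h\le n\operatorname{poly}(q)$. Taking $v$ large in terms of $\alpha$ makes every $\operatorname{poly}(q)$ factor at most $h^\alpha$. All samples have label 1.

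**Lemma A.1.** *Let $N\ge2$ samples be given. Suppose that for every subset of them, some $w\in\mathcal W$ has zero $\hat R$-loss on the subset and robust margin at most 0 outside it. Then $\mathcal W$ has capacity at least $N$ under the uniform distribution.*

*Proof.* Let $m_i$ count the occurrences of sample $i$ in $S$. The subset $\{i:m_i\ge m/N\}$ gives a gap of at least $\frac1{2m}\sum_i|m_i-m/N|$. The variable $Z=m_i-m/N$ has variance $s^2\ge m/(2N)$ and $\mathbb EZ^4\le3s^4+s^2$. By Hölder's inequality, $\mathbb E|Z|\ge s^3/\sqrt{\mathbb EZ^4}\ge\frac12\min\{s,s^2\}$. Summing over $i$ gives the claim. ∎

**Lemma A.2 (Reed–Muller decoding).** *For every $v\ge2$ and large $q$, there is $I_v\subset\mathbb F^v$ with at least $q^{v-1}$ elements such that every $b:I_v\to\{\pm1\}$ extends to $c:\mathbb F^v\to\{\pm1\}$ with*

$$
\prod_{\lambda\in\mathbb F^\times}c(i+\lambda u)=b(i)\qquad(i\in I_v,\ u\in\mathbb F^v).
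$$

*Proof.* Take $I_v=H^v$, where $H\subset\mathbb F$ has $\lceil(q-1)/v\rceil$ elements. Interpolate the bits $(1-b)/2$ by a polynomial $p$ of total degree at most $q-2$. Since $\sum_{\lambda\in\mathbb F}\lambda^e=0$ for $0\le e\le q-2$, and the characteristic is two, $p(i)=\sum_{\lambda\ne0}p(i+\lambda u)$. Let $\ell:\mathbb F\to\mathbb F_2$ be $\mathbb F_2$-linear with $\ell(1)=1$, and set $c=(-1)^{\ell\circ p}$. ∎

**Lemma A.3.** *For $p\ge1$ there is a concave function $\psi:\mathbb R^{p+1}\to\mathbb R$ with $\psi(1,t_1,\dots,t_p)=\prod_st_s$ on $\{\pm1\}^p$. It is a signed sum of $O(p^2)$ ReLUs of linear forms, each with coefficient $\ell_1$-norm $O(p^2)$.*

*Proof.* Put $a_s=(t_0-t_s)/2$ and $\Sigma=\sum_sa_s$. The function

$$
\varphi=p\Sigma-\sum_{s\ne s'}\sigma(a_s-a_{s'})-4\sum_{i=1}^p\sigma\big(\Sigma-(2i-1)t_0\big)
$$

is concave. On the cube with $t_0=1$, the two subtracted terms equal $\Sigma(p-\Sigma)$ and $\Sigma^2-(\Sigma\bmod2)$. Thus $\varphi=\Sigma\bmod2$, and $2\varphi-t_0=-\prod_st_s$. Replace $t_1$ by $-t_1$, and write the linear part as a difference of two ReLUs. ∎

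**Lemma A.4.** *For $d\ge1$ and $k=\lceil72d\log(6d)\rceil$, there are $\xi_1,\dots,\xi_d\in\{\pm1\}^k$ such that for every $y\in\{\pm1\}^d$, some $b\in\{\pm1\}^k$ has $y_t\langle\xi_t,b\rangle/k\ge1/(6\sqrt d)$ for all $t$.*

*Proof.* Draw $d'=2d+1$ vectors independently and uniformly. For fixed $y\in\{\pm1\}^{d'}$, set $b_j=\operatorname{sign}(\sum_ty_t\xi_{tj})$. For each $t$, the variables $y_t\xi_{tj}b_j$ are independent over $j$, with mean $\mathbb E|\sum_t\xi_{t1}|/d'\ge1/\sqrt{3d'}\ge1/(3\sqrt d)$. By Hoeffding's inequality, all $d'$ required inequalities hold with probability at least $1-d'e^{-k/(72d)}\ge1/2$. Some choice of vectors therefore serves at least half of all patterns $y$. By the Sauer–Shelah lemma, these patterns shatter $d$ indices. ∎

**Realization by a GCN.** Each function $F$ below is a sum of two averages of at most $n$ terms. Each term is a signed sum of $\operatorname{poly}(q)$ ReLUs whose weight vectors have norm $\operatorname{poly}(q)$.

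For an average of $k$ terms, multiply the incoming weights by $k^{-1/2}$. Use outgoing weights $\pm k^{-1/2}$ to class 1 and zero to class 2. Then $\|W_1\|_F,\|W_2\|_F\le\operatorname{poly}(q)$. Add one neuron with zero outgoing weights that reads the first feature coordinate with weight $\|W_1\|_F$. The resulting GCN has $r_1\le2$, $r_2=1$ and $\Pi\le\operatorname{poly}(q)$. Its margin on $G'$ is the average of $F$ over the rows of $P_{G'}X'$, and $F$ is $\Pi$-Lipschitz.

*Proof of Theorem 4.8.* Let $d=\lceil\kappa n/(hq)\rceil$ and $g=1/(6\sqrt d)$. Take $k$ and $\xi_t$ from Lemma A.4. Then $d\le\min\{2\kappa,n/q\}$, and $k\le n$ for large $q$. Let $\chi_1,\dots,\chi_n$ be the additive characters of $\mathbb F^v$. They take values $\pm1$ and are orthogonal.

**Graphs.** For $(i,t)\in I_v\times[d]$, give node $u$ of the edgeless graph $G_{it}$ the feature

$$
x_u=\Big(1;\ \ (\sqrt n\,e_{i+\lambda u})_{\lambda\in\mathbb F^\times};\ \ (\chi_j(u))_{j\le n};\ \ (\xi_{tj}\chi_j(u))_{j\le k}\Big),
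$$

where $e_u$ denotes a standard basis vector of $\mathbb R^n$. Each of the $q+2$ blocks of $X$ has spectral norm $\sqrt n$. We take $B=\sqrt{(q+2)n}$, so $\|x_u\|\le B\le\sqrt h$. The number of graphs is at least $q^{v-1}d\ge h\kappa/\operatorname{poly}(q)$.

**Networks.** Fix signs $y_{it}$. Choose $b_i\in\{\pm1\}^k$ with $y_{it}\langle\xi_t,b_i\rangle/k\ge g$ for all $t$. For each $j\le k$, extend $i\mapsto b_{ij}$ to $c_j$ by Lemma A.2.

Write $x_0$ for the first coordinate of $x$, $x^{(\lambda)}$ for block $\lambda$, and $x^\chi$ for the block of characters. Consider the $q-1$ unit linear forms $\langle x^{(\lambda)},c_j\rangle/\sqrt n$, together with coordinate $j$ of each of the last two blocks. At every node of $G_{it}$, these forms take values $\pm1$ with product $b_{ij}\xi_{tj}$. Let $F_j$ be the function of Lemma A.3 applied to $x_0$ and these forms, and put

$$
F(x)=\frac1k\sum_{j\le k}F_j(x)+\frac1n\sum_{j\le n}\big(x_0-|x_j^\chi|\big).
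$$

On the clean rows, $F=\langle\xi_t,b_i\rangle/k$. So $G_{it}$ is misclassified when $y_{it}=-1$.

**Robust Margin.** Let $y_{it}=1$, and let $\pi\ge0$ be a row of $P_{G'}$. By concavity and homogeneity, the first average at $\pi X$ is at least $g\|\pi\|_1$. By Cauchy–Schwarz and orthogonality, the second is at least $\|\pi\|_1-\|\pi\|$. Choose $\epsilon\in(0,1]$ so that $\Pi\epsilon\le g/2$ throughout the family. Then

$$
F(\pi X')\ge\tfrac g2\|\pi\|_1+\big(\|\pi\|_1-\|\pi\|\big). \tag{3}
$$

Set $\gamma=1/(18\sqrt\kappa)<g/2$. Then $\beta_w^2\Phi/\gamma^2\le\kappa\operatorname{poly}(q)$.

In case (a), $\|\pi\|_1=1$, so the margin exceeds $\gamma$.

In case (b), an isolated node contributes at least $g/2$. Any other row has $e\ge2$ nonzero entries, each at least $1/\sqrt{en}$. Since $\|\pi\|\le(\|\pi\|_1+\|\pi\|_\infty)/2$,

$$
\|\pi\|_1-\|\pi\|\ge\frac{e-1}{2\sqrt{en}}\ge\frac1{3\sqrt n}>\gamma .
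$$

So the margin again exceeds $\gamma$.

In case (c), (3) gives a margin of at least $\frac g{2n}\mathbf 1^\top P_{G'}\mathbf 1$. All forms and coordinates used by $F$ take values $\pm1$ on the clean rows, so $\|x_uW_1\|\,\|W_2\|\le\operatorname{poly}(q)$. Hence $s_w\le\operatorname{poly}(q)\,\frac1n\mathbf 1^\top P_{G'}\mathbf 1$. The relative margin therefore exceeds some $\theta$ with $\theta^{-2}\le\kappa\operatorname{poly}(q)$.

In each case Lemma A.1 applies. ∎

*Proof of Theorem 4.9.* Put $\Omega=\mathbb F^{v-1}$ and $\mathcal E=[v-1]\times\Omega\times[3]$. The attacker will write a witness in the coordinates $\mathcal E$, and the network will check it.

**Graphs.** For $(i,t)\in I_v\times I_{v-1}$, let $\tau_{s\lambda}=1$ if $t_s=\lambda$ and $\tau_{s\lambda}=-1$ otherwise. Give node $u$ of the edgeless graph $G_{it}$ the feature

$$
x_u=\Big(D;\ \ (D\sqrt n\,e_{i+\lambda u})_{\lambda\in\mathbb F^\times};\ \ (D\tau_{s\lambda})_{s<v,\ \lambda\in\mathbb F};\ \ 0\in\mathbb R^{\mathcal E}\Big),
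$$

where $D=\operatorname{poly}(q)$ is chosen below. Then $\sqrt n\le\|X\|\le\sqrt n\operatorname{poly}(q)$. There are at least $q^{2v-3}\ge h^2/\operatorname{poly}(q)$ graphs.

Fix signs $y_{it}$. By Lemma A.2, extend $t\mapsto y_{it}$ to $b_i:\Omega\to\{\pm1\}$. For each $j\in\Omega$, extend $i\mapsto b_i(j)$ to $c_j:\mathbb F^v\to\{\pm1\}$. We call $x_0/D$, $\langle x^{(\lambda)},c_j\rangle/(D\sqrt n)$ and $x_{s\lambda}/D$ the *data forms*. They have norm $1/D$ and take values $\pm1$ on the clean rows. At every node of $G_{it}$, the sign $b_i(j)$ is a product of $q-1$ of them.

**The Test.** For $\omega\in\{\pm1\}^{\mathcal E}$, put $b^0=b_i$ and $b^s(j)=\omega_{sj1}\omega_{sj2}\omega_{sj3}$. Let $\mathrm e_s$ be the standard basis of $\Omega$, and define

$$
E_j=(q-1)\sum_{s=1}^{v-1}\mathbb 1\{b^s(j)\ne b^{s-1}(j+t_s\mathrm e_s)\}+\frac12\prod_{\lambda\in\mathbb F^\times}b^{v-1}(\lambda j).
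$$

Let $\bar E$ be the average of $E_j$ over $j\in\Omega$, and let $\varrho$ be the average over $j$ of the sum of the indicators. The table $b^{v-1}$ differs from $b_i(\cdot+t)$ on a fraction at most $\varrho$ of $\Omega$. So the product equals $y_{it}$ for all but a fraction $(q-1)\varrho$ of the $j$. It follows that

$$
\bar E=y_{it}/2\ \text{ if }\varrho=0,\qquad \bar E\ge1/2\ \text{ for all }\omega\text{ if }y_{it}=1. \tag{4}
$$

Each indicator equals

$$
\sum_{\lambda\in\mathbb F}\frac{1+\tau_{s\lambda}}2\cdot\frac{1-b^s(j)\,b^{s-1}(j+\lambda\mathrm e_s)}2 .
$$

Hence $E_j$ is a polynomial, not depending on $(i,t)$, in the data forms and the coordinates of $\omega$. Its degree, its coefficients and its number of monomials are $\operatorname{poly}(q)$. Replace $\omega$ by the feature coordinates in $\mathcal E$ and the constant 1 by $x_0/D$. Then replace each monomial by the function of Lemma A.3. Call the result $F_j$, and let $\bar F$ be its average over $j$.

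**The Case $y_{it}=1$.** Let $\|\Delta\|\le\sqrt n$. The average over nodes of the absolute change in any data form is at most $1/D$. Let $\rho^2$ be the average of $(|\Delta_{ue}|-1)^2$ over nodes $u$ and $e\in\mathcal E$. Each column of $\Delta$ has norm at most $\sqrt n$, so

$$
\rho^2\le2\big(1-\operatorname{avg}_{u,e}|\Delta_{ue}|\big).
$$

Each $F_j$ depends on $\operatorname{poly}(q)$ forms and coordinates, and is $\operatorname{poly}(q)$-Lipschitz in each. Each coordinate in $\mathcal E$ occurs in at most $q$ of the $F_j$. At each node, round the coordinates in $\mathcal E$ to their signs and restore the clean values of the data forms. By (4),

$$
\operatorname{avg}_u\bar F(x_u+\Delta_u)\ge\tfrac12-\Gamma\,(1/D+\rho),
$$

where $1\le\Gamma\le\operatorname{poly}(q)$ depends neither on $D$ nor on the signs $y_{it}$. Now set

$$
D=80\Gamma^2,\qquad F(x)=\bar F(x)+4\Gamma^2\operatorname{avg}_{e\in\mathcal E}\big(x_0/D-|x_e|\big).
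$$

The margin of the corresponding GCN is at least

$$
\frac12-\Gamma\rho+2\Gamma^2\rho^2-\frac{5\Gamma^2}{D}\ge\frac12-\frac18-\frac1{16}>\frac14 .
$$

**The Case $y_{it}=-1$.** Let $b^s$ be the tables with $\varrho=0$. The character group of $\mathbb F^v$ is isomorphic to the additive group of a vector space over $\mathbb F_4$. Its one-dimensional subspaces split the nontrivial characters into $(n-1)/3$ triples, each with product 1.

There are $(v-1)n/q\le(n-1)/3$ pairs $(s,j)$, so we can assign a different triple $(\chi,\chi',\chi'')$ to each. Put $\chi$, $\chi'$ and $b^s(j)\chi''$ in the three corresponding columns of $\Delta$, and set all other columns to zero. The nonzero columns are orthogonal and have norm $\sqrt n$, so $\|\Delta\|=\sqrt n$. At every node the second term of $F$ vanishes and $\varrho=0$. By (4), the margin is $-1/2$.

Since $B^2\Phi\le n\operatorname{poly}(q)$, Lemma A.1 completes the proof. ∎

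## References

Achlioptas, D. (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66.

Arora, S., Ge, R., Neyshabur, B., Zhang, Y. (2018). Stronger generalization bounds for deep nets via a compression approach. *ICML*.

Bartlett, P., Foster, D., Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36.

Briët, J., Dvir, Z., Gopi, S. (2017). Outlaw distributions and locally decodable codes. *ITCS*.

Daniely, A., Granot, E. (2019). Generalization bounds for neural networks via approximate description length. *NeurIPS*.

Garg, V., Jegelka, S., Jaakkola, T. (2020). Generalization and representational limits of graph neural networks. *ICML*.

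Ju, H., Li, D., Sharma, A., Zhang, H. (2023). Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. *AISTATS*.

Kipf, T., Welling, M. (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, Z., Yi, X., Wen, Q., Jin, S. (2026). PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis. arXiv:2606.06293.

Liao, R., Urtasun, R., Zemel, R. (2021). A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*.

Maskey, S., Levie, R., Lee, Y., Kutyniok, G. (2022). Generalization analysis of message passing neural networks on large random graphs. arXiv:2202.00645.

Neyshabur, B., Bhojanapalli, S., Srebro, N. (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.

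Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Shamir, O. (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

Sun, T., Lin, J. (2024). PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Xiao, J., Sun, R., Luo, Z.-Q. (2023). PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. *NeurIPS*.

Xiao, J., Sun, R., Long, Q., Su, W. (2024). Bridging the gap: Rademacher complexity in robust and standard generalization. arXiv:2406.05372.

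Yekhanin, S. (2012). Locally decodable codes. *Found. Trends Theor. Comput. Sci.* 6.

Yi, X. (2026). Topology-aware PAC-Bayesian generalization analysis for graph neural networks. arXiv:2604.10553.

Zügner, D., Akbarnejad, A., Günnemann, S. (2018). Adversarial attacks on neural networks for graph data. *KDD*.
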